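# Tight Privacy Guarantees for the Morris Counter and Other Probabilistic Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic counter saves memory by ignoring most increments at random, and the same randomness hides individual contributions. Bojko, Grining and Klonowski proved that the Morris Counter with base 2 is $(-\ln(1-16/n),\,0.00033)$-differentially private after $n$ increments. We show that it is $\big(-\ln(1-t/n),\,1.2738\ldots\cdot e^{-t}/(n-t)\big)$-differentially private for every $7\le t<n$, and that the constant $1.2738\ldots$ is optimal.

We then consider every counter whose increment probabilities do not increase. Nearly matching upper and lower bounds show that it becomes private when its variance reaches that of the Gaussian mechanism, up to $O(\varepsilon^{-1}\ln(\varepsilon/\delta))$ increments. For the Morris Counter with an arbitrary base we determine the required number of increments asymptotically, including the leading constant. The explicit guarantees extend to groups of users and to repeated releases. No counter is modified and no noise is added.

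## 1 Introduction

Systems that maintain very many counters often cannot afford $\log n$ bits for each of them. The counter of Morris [12] needs only about $\log\log n$ bits. In state $l$ it accepts an increment with probability $a^{-l}$, where the base $a>1$ controls the accuracy. Its final state is a noisy function of the true count, so one may ask how much privacy this noise provides.

Bojko, Grining and Klonowski [5] gave the first answer, in terms of differential privacy (DP). Their main theorem says that for $a=2$ the counter is $(-\ln(1-16/n),\,0.00033)$-DP. The parameter $\delta=0.00033$ does not decrease with $n$, whereas applications usually require $\delta$ far below $1/n$. Moreover, base 2 gives a relative error of about 70%. Accurate counters use a base close to 1 or a floating-point representation [6]. The privacy of such counters, as well as group privacy, was left open in [5].

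The argument of [5] bounds the privacy loss on a window of typical outputs and charges all other outputs to $\delta$. We instead identify the set of outputs on which the definition of privacy is tight. This reduces the problem to locating the mode of a sum of geometric variables, which can be done for any non-increasing sequence of increment probabilities.

### 1.1 Paper structure and results

Let $N(\varepsilon,\delta)$ be the number of increment requests from which a counter is $(\varepsilon,\delta)$-DP, and put $\Lambda=\ln(\varepsilon/\delta)$. We obtain the following results.

- For base 2 and $\varepsilon=-\ln(1-t/n)$ with $7\le t<n$, we prove $\delta\le1.274\,e^{-t}/(n-t)$ and give a matching lower bound (Theorem 1). At the $\varepsilon$ of [5], this replaces $0.00033$ by $1.44\cdot10^{-7}/(n-16)$.
- For every counter with non-increasing increment probabilities, we bound $N(\varepsilon,\delta)$ explicitly from both sides in terms of its variance function (Theorem 2).
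- For the Morris Counter with base $a$, we find $N(\varepsilon,\delta)$ up to a factor $1+o(1)$ as $\varepsilon\to0$ and $\Lambda\to\infty$ (Theorem 3). Its order is $(\Lambda+\sqrt{\Lambda/\ln a})/\varepsilon$, uniformly in $1<a\le2$.
- We derive guarantees for groups and for arbitrarily many releases (Corollary 1).

Section 2 reviews earlier work. Sections 3 and 4 fix the definitions, and Section 5 describes the survey scenario. The results are stated in Section 6, illustrated in Section 7 and proved in Section 8. Section 9 lists open questions. Two calculations are deferred to Appendix A.

## 2 Previous and Related Work

**Differential Privacy literature.** We work in the central model; see Dwork and Roth [9]. The smallest admissible $\delta$, as a function of $\varepsilon$, is the privacy profile studied by Balle, Barthe and Gaboardi [1]. Balle and Wang [2] computed it for Gaussian noise.

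**Probabilistic counters and their analysis.** Flajolet [10] found the distribution of the Morris Counter, and Nelson and Yu [13] determined the space complexity of approximate counting. Like those works, we use the geometric holding times of the counter. Csűrös [6] introduced the floating-point counter and the variance function of a general counter.

Two of our tools have classical origins. The monotonicity in Lemma 1 is an instance of total positivity (Karlin [11]). Lemma 2 is an analogue, for geometric variables, of Darroch's rule [7] for Bernoulli sums; see Sato [14] for other bounds on modes. We prove both lemmas for completeness. Exponential tilting is the standard device of large deviation theory.

**Probabilistic counters and preserving privacy.** To our knowledge, the best previous bounds for the unmodified Morris Counter are those of [5]. Besides the theorem quoted above, that paper obtains $\varepsilon=O((\log n)^2/n)$ with $\delta=O(n^{-(\ln n)^{c-1}}+n^{-1}(\ln n)^{-c})$ for $c>0$. It also notes that the constant 16 is optimal for its choice of window. That observation concerns the method and does not conflict with Theorem 1.

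Smith, Song and Thakurta [15] and Dickens, Thaler and Ting [8] proved privacy guarantees for cardinality sketches. In [8], $\delta$ decays exponentially, and the problematic states are those with update probability at least $1-e^{-\varepsilon}$. The same threshold appears in our Lemma 1. However, [8] requires the state to be independent of the order of the random values attached to the items, which fails for the Morris Counter. A counter with a constant increment probability is Bernoulli sampling, whose privacy in combination with a threshold was analysed by Bharadwaj and Cormode [3].

## 3 Differential Privacy Preliminaries

We write $\log$ for the binary logarithm, $y_+=\max\{y,0\}$, and $f\sim g$ when $f/g\to1$.

**Definition 1.** Random variables $X$ and $Y$ are *$(\varepsilon,\delta)$-close* if for every set $S$
$$\Pr(X\in S)\le e^\varepsilon\Pr(Y\in S)+\delta\quad\text{and}\quad\Pr(Y\in S)\le e^\varepsilon\Pr(X\in S)+\delta .$$
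A mechanism is *$(\varepsilon,\delta)$-DP* on a family of inputs if its outputs on any two of them that differ in one record are $(\varepsilon,\delta)$-close.

Closeness is preserved by post-processing, that is, by applying the same randomised map to both variables.

**Example 1** (Gaussian noise). Let $\Phi$ be the standard normal distribution function. By [2], adding $\mathcal N(0,\sigma^2)$ to a count is $(\varepsilon,\delta)$-DP exactly when
$$\delta\ge\Phi\big(\tfrac1{2\sigma}-\varepsilon\sigma\big)-e^\varepsilon\Phi\big(-\tfrac1{2\sigma}-\varepsilon\sigma\big).$$
As $\varepsilon\to0$ and $\Lambda=\ln(\varepsilon/\delta)\to\infty$, the smallest admissible variance is $\sigma^2\sim2\Lambda/\varepsilon^2$. We use this only for comparison.

## 4 Probabilistic Counters: preliminaries

**Definition 2.** Let $1>q_1\ge q_2\ge\dots>0$ and $x_l=1-q_l$. The corresponding *monotone counter* is the Markov chain $(M_n)_{n\ge0}$ with $M_0=1$ that moves from $l$ to $l+1$ with probability $q_l$ and otherwise stays at $l$.

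Here $n$ is the number of increment requests. Put $p_{n,l}=\Pr(M_n=l)$ and
$$\delta_n^-(\varepsilon)=\sum_l(p_{n,l}-e^\varepsilon p_{n+1,l})_+,\qquad \delta_n^+(\varepsilon)=\sum_l(p_{n+1,l}-e^\varepsilon p_{n,l})_+ .$$
The least $\delta$ for which $M_n$ and $M_{n+1}$ are $(\varepsilon,\delta)$-close is $\delta_n(\varepsilon)=\max\{\delta_n^-(\varepsilon),\delta_n^+(\varepsilon)\}$. A further request is a post-processing, so $\delta_n^-$ and $\delta_n^+$ do not increase with $n$. Hence the counter is $(\varepsilon,\delta)$-DP on inputs with at least $n$ requests if and only if
$$n\ge N(\varepsilon,\delta):=\min\{m\ge0:\delta_m(\varepsilon)\le\delta\}.$$

Let $T_l$ be the request at which the counter leaves state $l$, with $T_0=0$. Then $T_l=G_1+\dots+G_l$, where the $G_i$ are independent geometric variables on $\{1,2,\dots\}$ with success probabilities $q_i$. Writing $\pi_l(k)=\Pr(T_l=k)$, we have
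$$\{M_n\le l\}=\{T_l>n\},\qquad \pi_l(n+1)=q_l\,p_{n,l}.\tag{1}$$

A distribution $\pi$ on the integers is *log-concave* if its support is an interval and $\pi(k)^2\ge\pi(k-1)\pi(k+1)$ for all $k$. Such a distribution is unimodal.

**Fact 1** ([4], Theorem 1.1 and Corollary 4.3). Log-concave distributions are closed under convolution. If $X$ is log-concave, then
$$(1+12\operatorname{Var}X)^{-1/2}\le\max_k\Pr(X=k)\le(\operatorname{Var}X)^{-1/2}.$$

In particular, every sum of independent geometric variables is log-concave.

The *variance function* $V$ is the piecewise linear function on $[0,\infty)$ with nodes $V(\mathbb ET_l)=\operatorname{Var}T_l$, $l\ge0$. Its $l$-th piece has length $1/q_l$ and slope $x_l/q_l$, so $V$ is an increasing convex bijection of $[0,\infty)$. By [6, Theorems 1 and 2], the estimator $\hat n=\sum_{i<M_n}1/q_i$ is unbiased and has variance $\mathbb EV(\hat n)$.

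### 4.1 Morris Counter

The *Morris Counter with base $a>1$* has $q_l=a^{-l}$, and the *standard* one has $a=2$. Its estimator has variance $(a-1)n(n+1)/2$. Summing geometric series gives
$$\mathbb ET_{l+1}=a(\mathbb ET_l+1),\qquad\operatorname{Var}T_l=\frac{a-1}{a+1}\,\mathbb ET_l\,(\mathbb ET_l+1).\tag{2}$$
Chords of a convex function lie above it, so $V(\tau)\ge\frac{a-1}{a+1}\tau^2$. We also write
$$\lambda_l=-\ln(1-a^{-l}),\qquad R_a=\prod_{j\ge1}(1-a^{-j})^{-1},\qquad R=R_2=3.46274\ldots$$

## 5 Privacy-Preserving Survey with Repeated Releases

We extend the survey of [5] to several releases. Each user sends one bit to a trusted server over a secure channel, and each 1 becomes an increment request. The users are divided in advance into consecutive *blocks*. After each block the server publishes the state of the counter, without resetting it. A single block gives the scenario of [5].

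**Adversary.** The adversary sees all published values and may know every bit except the one under attack. The server's coins and the states between releases stay hidden. A minimum number of requests in a block can be ensured, as in [5, 8], by inserting a public number of artificial requests.

## 6 Formulation of main results

### 6.1 Standard Morris Counter Privacy

**Theorem 1.** Let $M$ be the standard Morris Counter, or any monotone counter with $q_{l+1}\le q_l/2$ for all $l$. Let $n\ge1$, $0\le t<n$ and $\varepsilon=-\ln(1-t/n)$.

(a) We have $\delta_n(0)\le R/(en)$, and
$$\delta_n^-(\varepsilon)\le\frac Re\cdot\frac{e^{-t}}n,\qquad\delta_n^+(\varepsilon)\le\delta_{n-1}^+(\varepsilon)\le\frac{17\cdot4^{-t}}{n-t}.$$

(b) If $t\ge7$, then for $|m-n|\le1$ and every set $S$,
$$\Pr(M_n\in S)\le\Big(1-\frac tn\Big)^{-1}\Pr(M_m\in S)+\delta,\qquad\text{where }\ \delta=\frac Re\cdot\frac{e^{-t}}{n-t},$$
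and $M$ is $(\varepsilon,\delta)$-DP on inputs with at least $n$ requests.

(c) For the standard Morris Counter and every fixed $t\ge0$,
$$\limsup_{n\to\infty}\;n\,\delta_n(\varepsilon)\ge\frac Re\,e^{-t}\big(1-(t+2)e^{-t-1}\big).$$

By (c), neither the rate $e^{-t}$ nor the constant $R/e=1.2738\ldots$ in (b) can be improved. For $t=16$, the upper and lower bounds on $\limsup n\delta_n(\varepsilon)$ differ by less than one part in a million.

### 6.2 General result on monotone counters

**Theorem 2.** Let $M$ be a monotone counter, $0<\varepsilon\le1$ and $\Lambda=\ln(\varepsilon/\delta)\ge1$. Put $s=1-e^{-\varepsilon}$, $\Lambda_+=\Lambda+2$ and $\Lambda_-=\Lambda-2\ln\Lambda-8$. Then
$$N(\varepsilon,\delta)\le V^{-1}\Big(\frac{2\Lambda_+}{s^2}\Big)+\frac{2\Lambda_++1}s .\tag{3}$$
If $\Lambda_->0$, then also
$$N(\varepsilon,\delta)\ge V^{-1}\Big(\frac{2\Lambda_-}{\varepsilon^2}\Big)-\frac{3\Lambda}\varepsilon .\tag{4}$$

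The function $V^{-1}$ is concave and vanishes at 0. Hence, as $\varepsilon\to0$ and $\Lambda\to\infty$,
$$N(\varepsilon,\delta)=(1+o(1))\,V^{-1}(2\Lambda/\varepsilon^2)+O(\Lambda/\varepsilon),\tag{5}$$
uniformly over all monotone counters. The argument $2\Lambda/\varepsilon^2$ is the Gaussian variance of Example 1.

### 6.3 Morris Counter with an arbitrary base

For the Morris Counter we can remove the additive error in (5). Define
$$\Psi(y)=\int_0^y\Big(1-\frac w{e^w-1}\Big)\,dw\qquad(y\in\mathbb R).$$
This function is increasing on $[0,\infty)$, and $\Psi^{-1}$ denotes its inverse there. We have $\Psi(y)\sim y^2/4$ as $y\to0$ and $\Psi(y)\sim y$ as $y\to\infty$.

**Theorem 3.** Let $M$ be the Morris Counter with base $a$, and let $\varepsilon\to0$ and $\Lambda=\ln(\varepsilon/\delta)\to\infty$.

(a) If $a\to1$, at any rate, then
$$N(\varepsilon,\delta)\sim\frac{\Psi^{-1}(\Lambda\ln a)}{\varepsilon\ln a}.$$

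(b) If $a$ stays in a compact subset of $(1,\infty)$, then
$$N(\varepsilon,\delta)\sim N^\circ:=\max_{l:\ \lambda_l>\varepsilon}\ \frac1{\lambda_l}\ln\frac{\lambda_l-\varepsilon}\delta ,$$
and $(1/a-o(1))\Lambda/\varepsilon\le N^\circ\le\Lambda/\varepsilon$.

Every sequence of bases in $(1,2]$ has a subsequence of one of these two kinds. Therefore $N(\varepsilon,\delta)=\Theta\big((\Lambda+\sqrt{\Lambda/\ln a})/\varepsilon\big)$ for small $\varepsilon$ and large $\Lambda$, with all constants independent of $a\in(1,2]$.

### 6.4 Groups and repeated releases

**Corollary 1.**

(a) Let $0<\varepsilon\le1$ and $n\ge N(\varepsilon/k,\delta/(2k))$. Then $M_n$ and $M_{n+j}$ are $(\varepsilon,\delta)$-close for all $0\le j\le k$. For the Morris Counter with any base and $\Lambda\ge1$, it is enough to have $O\big(k(\Lambda+\sqrt{\Lambda/\ln a})/\varepsilon\big)$ requests.

(b) In the survey of Section 5, suppose that every block contains at least $n$ requests. If Theorem 1 or inequality (3) guarantees $(\varepsilon,\delta)$-DP for one release after $n$ requests, then the whole sequence of releases is $(\varepsilon,\delta)$-DP, whatever the number of blocks.

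## 7 Practical applications

**Example 2** (base 2). The table compares Theorem 1 with the two Morris Counter theorems of [5].

| Requirement | Bound in [5] | Theorem 1 |
|---|---|---|
| $\varepsilon=-\ln(1-16/n)$ | $\delta=0.00033$ | $\delta\le1.44\cdot10^{-7}/(n-16)$ |
| $\delta=0.00033$, $n\ge17$ | $\varepsilon=-\ln(1-16/n)$ | $\varepsilon=-\ln(1-7/n)$, and $\varepsilon=0$ for $n\ge3861$ |
| $\delta=O(n^{-1}(\ln n)^{-c})$, $c>1$ | $\varepsilon=O((\log n)^2/n)$ | $\varepsilon=O((\log\log n)/n)$ |

For $n=200$, the case worked out in [5], the first row gives $\delta<8\cdot10^{-10}$.

**Example 3** (accurate counters). For base $a$, inequality (3) gives
$$N(\varepsilon,\delta)\le\frac1s\left(\sqrt{2\Lambda_+\,\frac{a+1}{a-1}}+2\Lambda_++1\right).\tag{6}$$
With $a=1.01$ the relative error is about 7%, and 278 requests suffice for $(0.5,10^{-6})$-DP.

If $\Lambda\ln a\to0$, Theorem 3 gives $N\sim2\varepsilon^{-1}\sqrt{\Lambda/\ln a}$. The variance of the estimator at this count is $(1+o(1))\,2\Lambda/\varepsilon^2$. In this regime the counter's own noise is asymptotically as efficient as optimally calibrated Gaussian noise.

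**Example 4** (floating-point counter). The counter of [6] with parameter $B=2^d$ counts the first $B$ requests exactly. It then uses each of the probabilities $1/2,1/4,\dots$ in $B$ consecutive states. After the exact phase it is a monotone counter with $V(\tau)=B\,V_2(\tau/B)\ge\tau^2/(3B)$, where $V_2$ belongs to the standard Morris Counter. By (3), it is $(\varepsilon,\delta)$-DP once
$$n\ge B+\frac{\sqrt{6B\Lambda_+}+2\Lambda_++1}s .$$

## 8 Proofs

**Roadmap of the proofs.** There are three preparatory phases:

1. identifying the output sets that attain $\delta_n^\pm$ (Lemma 1),
2. locating the mode and bounding the tail of $T_l$ (Lemmas 2 and 3),
3. applying the mode estimate to a tilted distribution, which gives a general privacy criterion (Lemma 4).

Theorem 1 needs only the first two phases. The upper bounds in Theorems 2 and 3 use the criterion. For the lower bounds we exhibit an event that distinguishes two consecutive counts.

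### 8.1 Preparatory phases

**The first phase.** Fix $n\ge0$ and $\varepsilon\ge0$. Let $r_l=p_{n+1,l}/p_{n,l}$ for $1\le l\le n+1$, and let $r_{n+2}=\infty$. Since $\Pr(M_{n+1}\le l)=\Pr(M_n<l)+x_lp_{n,l}$, every $l\ge1$ satisfies
$$\delta_n^-(\varepsilon)\ge\Pr(T_l>n)-e^\varepsilon\Pr(T_l>n+1)=(1-e^\varepsilon x_l)\,p_{n,l}-(e^\varepsilon-1)\Pr(T_{l-1}>n).\tag{7}$$

**Lemma 1.** The sequence $(r_l)$ is non-decreasing. Consequently:

(a) If $\delta_n^-(\varepsilon)>0$ and $l$ is the largest index with $r_l<e^{-\varepsilon}$, then $e^\varepsilon x_l<1$ and $\delta_n^-(\varepsilon)\le(1-e^\varepsilon x_l)\,p_{n,l}$.

(b) If $l$ is the largest index with $r_l\le e^\varepsilon$, then
$$\delta_n^+(\varepsilon)=\Pr(T_l\le n+1)-e^\varepsilon\Pr(T_l\le n)\le\pi_l(n+1).$$

*Proof.* Let $l\le n$. By (1), $r_l=\pi_l(n+2)/\pi_l(n+1)$. Log-concavity gives $\pi_l(k+1)\ge r_l\pi_l(k)$ for all $k\le n+1$. Convolving with the law of $G_{l+1}$ yields $\pi_{l+1}(n+2)\ge r_l\pi_{l+1}(n+1)$, that is, $r_{l+1}\ge r_l$.

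In (a), the positive terms of $\delta_n^-$ therefore have indices $1,\dots,l$, so (7) is an equality. Moreover $x_l\le r_l<e^{-\varepsilon}$. In (b), the index $l$ exists because $r_1=x_1<1$, and the positive terms of $\delta_n^+$ have indices $l+1,\dots,n+2$. ∎

**The second phase.** The generating function of $T_l$ is $\Pi(z)=\prod_{i\le l}q_iz/(1-x_iz)$. Comparing coefficients in $z\Pi'(z)=\Pi(z)\sum_{i\le l}(1-x_iz)^{-1}$ gives
$$k\,\pi_l(k)=\sum_{i=1}^lu_i(k),\qquad\text{where }\ u_i(k)=\sum_{j\ge0}x_i^j\,\pi_l(k-j).\tag{8}$$

**Lemma 2.** Every mode $k$ of $T_l$ satisfies $\mathbb ET_{l-1}\le k\le\mathbb ET_l$.

*Proof.* Write $u_i(k)=(1-w_i)\pi_l(k)/q_i$. Since $k$ is a mode, $w_i\ge0$. By (8),
$$k=\mathbb ET_l-\sum_{i\le l}\frac{w_i}{q_i}.$$
Next, $u_i(k+1)=\pi_l(k+1)+x_iu_i(k)$. Applying (8) at $k+1$ and at $k$, we get
$$(k+1-l)\,\pi_l(k+1)=\sum_{i\le l}x_iu_i(k)=\Big(k-l+\sum_{i\le l}w_i\Big)\pi_l(k).$$
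As $k\ge l$ and $\pi_l(k+1)\le\pi_l(k)$, it follows that $\sum_iw_i\le1$. Thus $0\le\sum_iw_i/q_i\le1/q_l$. ∎

The lemma applies to any sum of independent geometric variables, ordered so that the last one has the largest mean.

**Lemma 3.** If $q_{i+1}\le q_i/a$ for all $i$, where $a>1$, then $p_{n,l}\le R_ax_l^n$ and $\Pr(T_l>n)\le R_ax_l^n$.

*Proof.* We have
$$p_{n,l}=\mathbb E\big[x_l^{\,n-T_{l-1}};\,T_{l-1}\le n\big]\le x_l^n\,\mathbb E\,x_l^{-T_{l-1}}=x_l^n\prod_{i<l}\Big(1-\frac{q_l}{q_i}\Big)^{-1}\le R_ax_l^n.\tag{9}$$
The second bound follows from $\Pr(T_l>n)=\sum_{k\ge n}q_lp_{k,l}$. ∎

**The third phase.** For real $\theta$ with $x_le^\theta<1$, define
$$K_l(\theta)=\ln\mathbb Ee^{\theta T_l}=-\sum_{i\le l}\ln\Big(1-\frac{1-e^{-\theta}}{q_i}\Big),\qquad\pi_l^\theta(k)=e^{\theta k-K_l(\theta)}\pi_l(k).$$
We put $K_0\equiv0$. The tilted law $\pi_l^\theta$ is that of a sum of independent geometric variables with means $\mu_i(\theta)=1/(1-x_ie^\theta)$. Its mean and variance are
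$$K_l'(\theta)=\sum_{i\le l}\mu_i(\theta),\qquad K_l''(\theta)=\sum_{i\le l}x_ie^\theta\mu_i(\theta)^2 .$$
By Lemma 2, every mode $k$ of $\pi_l^\theta$ satisfies
$$K_{l-1}'(\theta)\le k\le K_l'(\theta).\tag{10}$$
Convolution does not increase the largest point probability. Together with Fact 1, this gives
$$\max_k\pi_l^\theta(k)\le\min\big\{1/\mu_l(\theta),\ K_l''(\theta)^{-1/2}\big\}.\tag{11}$$
Finally, let
$$C_l(\theta)=\theta K_l'(\theta)-K_l(\theta)=\int_0^\theta vK_l''(v)\,dv .$$
This is a sum of $l$ non-negative terms, one for each state, so it is non-decreasing in $l$. Elementary bounds on $C_l$ are collected in Lemma 5 of the appendix.

**Lemma 4.** Let $0<\varepsilon\le1$ and $L\ge3$.

(a) Suppose that $\varepsilon(n+1)-K_j(\varepsilon)\ge L$ for every $j\ge0$ for which $K_j(\varepsilon)$ is defined and $K_j'(\varepsilon)\le n+1$. Then $\delta_n^-(\varepsilon)\le\varepsilon e^{2-L}$.

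(b) Suppose that $C_j(-\varepsilon)\ge L$ for every $j\ge1$ with $K_j'(-\varepsilon)\ge n+1-1/\varepsilon$. Then $\delta_n^+(\varepsilon)\le\varepsilon e^{2-L}$.

*Proof.* (a) Assume $\delta_n^-(\varepsilon)>0$ and take $l$ from Lemma 1(a). Then $\pi_l^\varepsilon$ is defined, and $h:=\pi_l^\varepsilon(n+1)>\pi_l^\varepsilon(n+2)$. A mode $k$ of $\pi_l^\varepsilon$ therefore satisfies $K_{l-1}'(\varepsilon)\le k\le n+1$. By assumption,
$$J:=\varepsilon(n+1)-K_{l-1}(\varepsilon)\ge L.$$
Since $e^{K_l(\varepsilon)-K_{l-1}(\varepsilon)}=q_le^\varepsilon/(1-e^\varepsilon x_l)$, Lemma 1(a) and (1) give
$$\delta_n^-(\varepsilon)\le\frac{1-e^\varepsilon x_l}{q_l}\,\pi_l(n+1)=e^{\varepsilon-J}h .$$

It remains to show that $h\le\varepsilon$. Write
$$J=C_{l-1}(\varepsilon)+\varepsilon\big(k-K_{l-1}'(\varepsilon)\big)+\varepsilon(n+1-k).$$
The first term is at most $\varepsilon^2K_l''(\varepsilon)/2\le\varepsilon^2/(2h^2)$, by Lemma 5(a) and (11). The second is at most $\varepsilon\mu_l(\varepsilon)\le\varepsilon/h$, by (10) and (11). The third is at most $\varepsilon/h$, because $\pi_l^\varepsilon\ge h$ on $\{k,\dots,n+1\}$. If $h>\varepsilon$, then $J<5/2$, a contradiction.

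(b) Take $l$ from Lemma 1(b). Since $r_{l+1}>e^\varepsilon$, the law $\pi_{l+1}^{-\varepsilon}$ increases strictly from $n+1$ to $n+2$, so its modes are at least $n+2$. Also $\mu_{l+1}(-\varepsilon)\le1/(1-e^{-\varepsilon})\le1+1/\varepsilon$. Hence (10) gives $K_l'(-\varepsilon)\ge n+1-1/\varepsilon$, and so $C_l(-\varepsilon)\ge L$. With $h=\pi_l^{-\varepsilon}(n+1)$,
$$\delta_n^+(\varepsilon)\le\pi_l(n+1)=e^{\varepsilon(n+1)+K_l(-\varepsilon)}h\le e^{1-C_l(-\varepsilon)}h\le e^{1-L}h .$$
Put $s=1-e^{-\varepsilon}$. If $q_l<s$, then (11) gives $h\le q_l+x_ls\le2\varepsilon$. If $q_l\ge s$, then Lemma 5(d) gives $K_l''(-\varepsilon)\ge\varepsilon^{-2}$, and (11) gives $h\le\varepsilon$. ∎

### 8.2 Main Theorem for the standard Morris Counter (Theorem 1)

*Proof.* (a) By Lemmas 1(a) and 3,
$$\delta_n^-(\varepsilon)\le R\max_{x\ge0}(1-e^\varepsilon x)x^n=Re^{-\varepsilon n}\frac{n^n}{(n+1)^{n+1}}\le\frac R{en}e^{-t}.$$
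Since $\delta_n^-(0)=\delta_n^+(0)$, this also bounds $\delta_n(0)$.

For the other direction, apply Lemma 1(b) with $n-1$ in place of $n$. It gives an index $l\le n$ such that, with $F=\Pr(T_l\le n)>0$,
$$(n-t)\,\delta_{n-1}^+(\varepsilon)=n\pi_l(n)-tF.\tag{12}$$
We claim that
$$n\pi_l(n)\le F\Big(3+\frac12\log\frac1F\Big).\tag{13}$$
Every term $u_i(n)$ in (8) is at most $F$, which settles the case $l=1$. For $l\ge2$ and all $k$,
$$\pi_l(k+1)-\pi_l(k)=q_l\big(\pi_{l-1}(k)-\pi_l(k)\big)\le q_lq_{l-1}\le q_{l-1}^2/2 .$$
Multiplying by $\pi_l(k+1)+\pi_l(k)$ and telescoping from $\pi_l(0)=0$ gives $\pi_l(k)^2\le q_{l-1}^2F$ for all $k\le n$. Hence, for $i=l-1-j$ with $j\ge0$,
$$u_i(n)\le\min\{F,\ q_{l-1}\sqrt F/q_i\}\le F\min\{1,2^{b-j}\},\qquad b=\tfrac12\log(1/F).$$
We have $\sum_{j\ge0}\min\{1,2^{b-j}\}=\lfloor b\rfloor+1+2^{b-\lfloor b\rfloor}\le b+2$. Adding $u_l(n)\le F$ proves (13).

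By (12) and (13),
$$(n-t)\,\delta_{n-1}^+(\varepsilon)\le\max_{F>0}F\Big(3-t+\frac{\ln(1/F)}{\ln4}\Big)=\frac{4^{3-t}}{e\ln4}<17\cdot4^{-t}.$$

(b) For $t\ge7$ we have $(4/e)^t>14>17e/R$. So $\delta_n^-(\varepsilon)$, $\delta_n^+(\varepsilon)$ and $\delta_{n-1}^+(\varepsilon)$ are all at most $\delta$.

(c) Put $z=t+1$ and $n=\lceil z2^l\rceil$, and let $l\to\infty$. Then
$$x_l^n\to e^{-z},\qquad x_{l-1}^n\to e^{-2z},\qquad n(1-e^\varepsilon x_l)\to1,\qquad n(e^\varepsilon-1)\to t.$$
The product in (9) tends to $R$. By Lemma 3, the loss in the first inequality of (9) is
$$\sum_{k\ge n}q_{l-1}p_{k,l-1}x_l^{\,n-k-1}\le\frac{Rq_{l-1}x_{l-1}^n}{x_l-x_{l-1}}=2Rx_{l-1}^n .$$
Thus $\liminf p_{n,l}\ge R(e^{-z}-2e^{-2z})$. Also $\limsup\Pr(T_{l-1}>n)\le Re^{-2z}$. Along this sequence, (7) gives
$$\liminf n\,\delta_n^-(\varepsilon)\ge R\big(e^{-z}-(t+2)e^{-2z}\big).\qquad∎$$

### 8.3 General result on monotone counters (Theorem 2)

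*Proof of (3).* Let $L=\Lambda_+$, $\tau=V^{-1}(2L/s^2)$ and $n=\lfloor\tau+(2L+1)/s\rfloor$. Since $\varepsilon e^{2-L}=\delta$, it suffices to verify both hypotheses of Lemma 4. We use $s\le\varepsilon$ throughout.

Suppose $K_j'(\varepsilon)\le n+1$. By Lemma 5(a),
$$\varepsilon(n+1)-K_j(\varepsilon)=C_j(\varepsilon)+\varepsilon\big(n+1-K_j'(\varepsilon)\big)\ge\max\Big\{\frac{\varepsilon^2}2V(\mathbb ET_j),\ \frac\varepsilon2(n+1-\mathbb ET_j)\Big\}.$$
The first entry is at least $L$ if $\mathbb ET_j\ge\tau$. Otherwise the second entry is at least $L$.

Now suppose $K_j'(-\varepsilon)\ge n+1-1/\varepsilon$, so that $K_j'(-\varepsilon)\ge\tau+2L/s$. Put
$$\mu_i=\mu_i(-\varepsilon)=\frac1{q_i+x_is},\qquad b_i=q_i\mu_i^2\le\frac1{q_i},\qquad Q=\sum_{i\le j}x_i\mu_i^2 .$$
From $\mu_i=(q_i+x_is)\mu_i^2$ we get $K_j'(-\varepsilon)=\sum_{i\le j}b_i+sQ$. For each $i$ we have $b_1+\dots+b_i\le\mathbb ET_i$, and the slope of $V$ on $[0,\mathbb ET_i]$ is at most $x_i/q_i$. Therefore
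$$V\Big(\sum_{i\le j}b_i\Big)\le\sum_{i\le j}b_i\frac{x_i}{q_i}=Q .$$
Hence $\tau+2L/s\le V^{-1}(Q)+sQ$, which forces $Q\ge2L/s^2$. By Lemma 5(c), $C_j(-\varepsilon)\ge s^2Q/2\ge L$. ∎

*Proof of (4).* Let $\theta=\varepsilon(1+1/\Lambda)\le2$ and $v=2\Lambda_-/\varepsilon^2$. Let $l\ge0$ be the largest index with $\operatorname{Var}T_l\le v$. We first show that
$$N(\varepsilon,\delta)\ge K_l'(-\theta)-1.\tag{14}$$
This is trivial for $l=0$, so assume $l\ge1$. By Lemma 5(b),
$$C:=C_l(-\theta)\le\Lambda_-(1+1/\Lambda)^2\le\Lambda_-+3 .$$

Let $Y$ have law $\pi_l^{-\theta}$, and let $G$ be an independent geometric variable with success probability $\sigma=1-e^{-\theta}$. Writing $F_m=\Pr(T_l\le m)=\Pr(M_m>l)$, we have
$$\Pr(Y+G=m+1)=\sigma\,e^{-\theta m-K_l(-\theta)}F_m .$$
Choose $m$ so that $m+1$ is a mode of $Y+G$. Then $m\ge1$ and $F_{m-1}\le e^{-\theta}F_m$. The summand $G$ has the largest mean, so Lemma 2 gives $m+1\ge K_l'(-\theta)$.

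By Lemma 5(c), $\sigma^2\operatorname{Var}(Y+G)\le2C+1$. The lower bound in Fact 1 now yields
$$F_m\ge\frac{e^{\theta m+K_l(-\theta)}}{\sqrt{13+24C}}\ge\frac{e^{-\theta-C}}{\sqrt{13+24C}}\ge\frac{e^{-\Lambda_--5}}{5\Lambda}.$$
Consequently
$$\delta_{m-1}^+(\varepsilon)\ge F_m-e^\varepsilon F_{m-1}\ge(1-e^{-\varepsilon/\Lambda})F_m\ge\frac{\varepsilon\,e^{-\Lambda_--5}}{10\Lambda^2}=\frac{e^3}{10}\,\delta>\delta .$$
So $N(\varepsilon,\delta)\ge m$, which proves (14).

Let $\omega=x_{l+1}/q_{l+1}$. The $(l+1)$-st piece of $V$ has slope $\omega$ and length $1+\omega$, so
$$V^{-1}(v)-\mathbb ET_l\le\min\{1+\omega,\ v/\omega\}\le1+\sqrt v .$$
By (14) and Lemma 5(b), $N(\varepsilon,\delta)\ge V^{-1}(v)-2-\sqrt v-\theta v$. Finally,
$$2+\sqrt v+\theta v\le\big(4+\sqrt{2\Lambda_-}+2\Lambda_-\big)/\varepsilon\le3\Lambda/\varepsilon .\qquad∎$$

### 8.4 Morris Counter with an arbitrary base (Theorem 3)

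*Proof.* Write $\eta=\ln a$ and $N=N(\varepsilon,\delta)$. By passing to subsequences we may assume that $\eta\Lambda\to\zeta\in[0,\infty]$. Part (b) arises only when $\zeta=\infty$. All inequalities below hold sufficiently far along the sequence.

**Case $\zeta=0$.** By (2), the ratio of consecutive large nodes of $V$ tends to 1, and
$$V^{-1}(2\Lambda/\varepsilon^2)\sim\frac2\varepsilon\sqrt{\Lambda/\eta}\sim\frac{\Psi^{-1}(\eta\Lambda)}{\eta\varepsilon}.$$
The term $\Lambda/\varepsilon$ is smaller by a factor of order $\sqrt{\eta\Lambda}\to0$. The claim follows from (5).

**Case $0<\zeta<\infty$.** Here $\eta\to0$. With $y_0=\Psi^{-1}(\zeta)$, we must show that $\eta\varepsilon N\to y_0$.

For the upper bound, fix $y_0<y<y_1$ and let $n=\lfloor y_1/(\eta\varepsilon)\rfloor$. Since $a\to1$ and $\varepsilon\to0$, we can choose $l$ and $l'$ with
$$(1-e^{-\varepsilon})a^l\to1-e^{-y},\qquad(1-e^{\varepsilon})a^{l'}\to1-e^{y}.$$
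By Lemma 6 of the appendix, $K_l'(\varepsilon)$ and $K_{l'}'(-\varepsilon)$ are both asymptotic to $y/(\eta\varepsilon)$. Hence both are less than $n+1-1/\varepsilon$. By the same lemma, $C_l(\varepsilon)$ and $C_{l'}(-\varepsilon)$ are both at least $(\Psi(y)-o(1))/\eta\ge\Lambda+2$.

We verify the hypotheses of Lemma 4 with $L=\Lambda+2$. Suppose $K_j'(\varepsilon)\le n+1$.

- If $j\ge l$, then $\varepsilon(n+1)-K_j(\varepsilon)\ge C_j(\varepsilon)\ge C_l(\varepsilon)$.
- If $j<l$, then $\varepsilon(n+1)-K_j(\varepsilon)\ge\varepsilon(n+1)-K_l(\varepsilon)\ge C_l(\varepsilon)$.

Next, $K_j'(-\varepsilon)\ge n+1-1/\varepsilon$ implies $j>l'$, and so $C_j(-\varepsilon)\ge C_{l'}(-\varepsilon)$. Thus $N\le n$.

For the lower bound, fix $0<y<y_0$ and put $\theta=(1+\eta)\varepsilon$. Choose $l$ with $(1-e^{-\theta})a^l\to1-e^{-y}$, and let $k$ be a mode of $\pi_l^\theta$. By (10) and Lemma 6, applied to $l-1$ and to $l$, we have $k\sim y/(\eta\varepsilon)$. Since $p_{k,l}\le e^{-\theta}p_{k-1,l}$ and $k\le K_l'(\theta)$,
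$$\delta_{k-1}^-(\varepsilon)\ge(1-e^{-\eta\varepsilon})\,p_{k-1,l}\ge\frac{1-e^{-\eta\varepsilon}}{q_l}\,e^{-C_l(\theta)}\,\pi_l^\theta(k).$$
Here $q_l=\Theta(\varepsilon)$, and $\pi_l^\theta(k)=\Omega(\varepsilon\sqrt\eta)$ by Fact 1 and Lemma 6. Therefore
$$\delta_{k-1}^-(\varepsilon)\ge\Omega(\varepsilon\eta^{3/2})\,e^{-(\Psi(y)+o(1))/\eta}>\varepsilon e^{-\Lambda}=\delta ,$$
so $N\ge k$. Letting $y$ and $y_1$ tend to $y_0$ completes this case.

**Case $\zeta=\infty$.** Now $a$ is bounded and $1+1/\eta=o(\Lambda)$. Recall that $x_l=e^{-\lambda_l}$, and note that $\lambda_{l-1}/\lambda_l=a+o(1)$ whenever $\lambda_l=O(\varepsilon)$. For each fixed $\rho>0$ there is thus an index $l$ with
$$(1+\rho)\varepsilon\le\lambda_l\le(1+\rho)(a+o(1))\varepsilon .\tag{15}$$
The $l$-th term in the definition of $N^\circ$ equals $\big(\Lambda+\ln(\lambda_l/\varepsilon-1)\big)/\lambda_l$, which is at most $\Lambda/\varepsilon$. Together with (15), this gives $(1/a-o(1))\Lambda/\varepsilon\le N^\circ\le\Lambda/\varepsilon$.

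*Upper bound.* By Lemmas 1(a) and 3,
$$\delta_n^-(\varepsilon)\le R_a\max_{l:\ \lambda_l>\varepsilon}(\lambda_l-\varepsilon)e^{-\lambda_ln}.$$
This is at most $\delta$ once $n\ge N^\circ+(\ln R_a)/\varepsilon$. Moreover,
$$\ln R_a\le\frac1\eta\int_0^\infty-\ln(1-e^{-w})\,dw=\frac{\pi^2}{6\eta}=o(\Lambda).$$

To bound $\delta_n^+$, fix $\gamma>0$, put $\kappa=2+4/\gamma$, and let $n\ge\gamma\Lambda/\varepsilon$. The states with $q_i>\varepsilon e^{-\kappa}$ contribute at most $\sum1/q_i\le e^\kappa(1+1/\eta)/\varepsilon=o(\Lambda/\varepsilon)$ to $K_j'(-\varepsilon)$. Since $\varepsilon\mu_i(-\varepsilon)\le2$, every other state contributes to $C_j(-\varepsilon)$ the amount
$$\ln\Big(1+\frac{e^\varepsilon-1}{q_i}\Big)-\varepsilon\mu_i(-\varepsilon)\ge\kappa-2\ge\frac2\gamma\,\varepsilon\mu_i(-\varepsilon).$$
So $K_j'(-\varepsilon)\ge n+1-1/\varepsilon$ implies $C_j(-\varepsilon)\ge(2-o(1))\Lambda$. Lemma 4(b) then gives $\delta_n^+(\varepsilon)\le\delta$. As $\gamma$ is arbitrary, $N\le(1+o(1))N^\circ$.

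*Lower bound.* We claim that for fixed $\rho>0$,
$$(1+\rho)\varepsilon\le\lambda_l=O(\varepsilon)\quad\Longrightarrow\quad N\ge(1-o(1))\,\Lambda/\lambda_l .\tag{16}$$
Put $\theta=(1+\rho/2)\varepsilon$. For $i\le l$ we have $\mu_i(\theta)\le1+1/(\lambda_i-\theta)=O(1/q_i)$. Hence $K_l'(\theta)=O((1+1/\eta)/\varepsilon)=o(\Lambda/\varepsilon)$.

Fix $\gamma\in(0,1)$ and let $n=\lfloor(1-\gamma)\Lambda/\lambda_l\rfloor$. By (10), $n$ lies beyond the modes of $\pi_l^\theta$, so $\pi_l(k+1)\le e^{-\theta}\pi_l(k)$ for all $k>n$. Summing over these $k$ and using (7), we obtain
$$\delta_n^-(\varepsilon)\ge(1-e^{-\rho\varepsilon/2})\Pr(T_l>n)\ge(1-e^{-\rho\varepsilon/2})\,e^{-\lambda_ln}>\delta .$$
This proves (16).

If $a\to1$, then (15), (16) and the upper bound give $N\sim\Lambda/\varepsilon$. This is the assertion of (a), because $\Psi^{-1}(\eta\Lambda)\sim\eta\Lambda$.

Finally, let $a$ stay in a compact subset of $(1,\infty)$, and let $l$ attain the maximum in $N^\circ$. From $N^\circ=\Omega(\Lambda/\varepsilon)$ we get $\lambda_l=O(\varepsilon)$, so (16) applies to $l-1$. Fix $\gamma>0$ and put $n=\lceil(1+\gamma)N\rceil$. By (16) and Lemma 3,
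$$\Pr(T_{l-1}>n)\le R_ae^{-\lambda_{l-1}n}=o(e^{-\Lambda}).$$
Insert $p_{n,l}\ge x_l^n-\Pr(T_{l-1}>n)$ into (7). As $q_l=O(\varepsilon)$, this gives
$$\delta\ge\delta_n^-(\varepsilon)\ge(1-e^{\varepsilon-\lambda_l})e^{-\lambda_ln}-e^\varepsilon q_l\Pr(T_{l-1}>n)\ge\tfrac12(\lambda_l-\varepsilon)e^{-\lambda_ln}-o(\delta).$$
Hence $n\ge N^\circ-O(1/\varepsilon)$. Letting $\gamma\to0$ proves (b). ∎

### 8.5 Groups and repeated releases (Corollary 1)

*Proof.* (a) Chain the inequalities for the consecutive pairs among $M_n,\dots,M_{n+j}$. The resulting multiplicative factor is at most $e^\varepsilon$, and the additive term is at most
$$\frac\delta{2k}\sum_{i=0}^{k-1}e^{i\varepsilon/k}\le\frac\delta2\cdot\frac{e^\varepsilon-1}\varepsilon\le\delta .$$
Passing from $(\varepsilon,\delta)$ to $(\varepsilon/k,\delta/(2k))$ increases $\Lambda$ only by $\ln2$, so (6) gives the stated number of requests.

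(b) Consider two inputs that differ in one bit. The releases before the block containing this bit have the same law under both inputs. Condition on them, and let $j$ be the state at the start of that block.

From then on we have a monotone counter with probabilities $q_j,q_{j+1},\dots$. It inherits the hypothesis of Theorem 1 whenever the original counter satisfies it. Its variance function is $V(\tau+\mathbb ET_{j-1})-V(\mathbb ET_{j-1})$, which is at least $V(\tau)$ by convexity. So the right-hand side of (3) does not increase.

The states at the end of the block are therefore conditionally $(\varepsilon,\delta)$-close, and all later releases are a post-processing of them. Averaging over the earlier releases finishes the proof. ∎

## 9 Conclusions and Future Work

For the standard Morris Counter, $\delta$ decays like $e^{-t}/n$ at $\varepsilon\approx t/n$, and the best constant is $R/e$. For an arbitrary monotone counter, the privacy threshold is governed by the same variance as for the Gaussian mechanism, up to $O(\Lambda/\varepsilon)$ requests. For Morris Counters, Theorem 3 describes the whole transition between the Gaussian and the exponential regime. These results address the questions of [5] on general bases, the floating-point counter and group privacy of the Morris Counter.

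Two questions remain. Theorem 3 assumes $\varepsilon\to0$, and for constant $\varepsilon$ and $a\to1$ we have the explicit bounds of Theorem 2 but not the leading constant. We also do not know whether the restriction $t\ge7$ in Theorem 1(b) can be dropped.

## A Technical Lemmas on Tilted Distributions

**Lemma 5.** Let $\theta>0$ and $\sigma=1-e^{-\theta}$.

(a) If $K_l(\theta)$ is defined, then
$$\tfrac{\theta^2}2\operatorname{Var}T_l\le\tfrac\theta2\big(K_l'(\theta)-\mathbb ET_l\big)\le C_l(\theta)\le\tfrac{\theta^2}2K_l''(\theta).$$

(b) $C_l(-\theta)\le\frac{\theta^2}2\operatorname{Var}T_l$ and $K_l'(-\theta)\ge\mathbb ET_l-\theta\operatorname{Var}T_l$.

(c) $C_l(-\theta)\ge\frac{\sigma^2}2\sum_{i\le l}x_i\mu_i(-\theta)^2\ge\frac{\sigma^2}2K_l''(-\theta)$.

(d) If $\theta\le1$ and $q_l\ge\sigma$, then $C_l(-\theta)\le3\theta^2K_l''(-\theta)$.

*Proof.* The function $K_l''$ is non-decreasing, with $K_l'(0)=\mathbb ET_l$ and $K_l''(0)=\operatorname{Var}T_l$. This gives (b) and the outer inequalities of (a). The middle inequality of (a) says that $\int_0^\theta(v-\theta/2)K_l''(v)\,dv\ge0$, which also follows from monotonicity.

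For (c) and (d), write
$$C_l(-\theta)=\sum_{i\le l}x_i\int_0^\theta ve^{-v}\mu_i(-v)^2\,dv .$$
For (c), use $\mu_i(-v)\ge\mu_i(-\theta)$ and
$$\int_0^\theta ve^{-v}\,dv\ge\int_0^\theta(1-e^{-v})e^{-v}\,dv=\sigma^2/2.$$
For (d), the assumption gives $q_i\ge\sigma$ for $i\le l$, so $\mu_i(-v)\le1/q_i\le2\mu_i(-\theta)$. Also
$$\int_0^\theta ve^{-v}\,dv=e^{-\theta}(e^\theta-1-\theta)\le(e-2)\theta^2e^{-\theta},$$
and $4(e-2)<3$. ∎

**Lemma 6.** Consider the Morris Counter with $\eta=\ln a\to0$. Let $\theta\to0$, and let $l$ vary so that $(1-e^{-\theta})a^l\to1-e^{-y}$ for a fixed real $y\ne0$. Then
$$\eta\theta K_l'(\theta)\to y,\qquad\eta\,C_l(\theta)\to\Psi(y),\qquad\eta\theta^2K_l''(\theta)=O(1).$$
Moreover, $\Psi(-y)\ge\Psi(y)$ for $y>0$.

*Proof.* Put $z_i=(1-e^{-\theta})a^i$. Then $z_0\to0$, $z_l\to z:=1-e^{-y}<1$, and $z_i-z_{i-1}=(1-e^{-\eta})z_i$.

Let $g$ be continuously differentiable on $(-\infty,1)$ with $g(0)=0$. The sum $(1-e^{-\eta})\sum_{i\le l}g(z_i)$ is a Riemann sum of the continuous function $g(v)/v$, with mesh tending to 0. Hence
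$$\eta\sum_{i\le l}g(z_i)\to\int_0^z\frac{g(v)}v\,dv .$$
We apply this to
$$K_l(\theta)=-\sum_{i\le l}\ln(1-z_i),\qquad(e^\theta-1)K_l'(\theta)=\sum_{i\le l}\frac{z_i}{1-z_i},\qquad(e^\theta-1)^2K_l''(\theta)\le\sum_{i\le l}\frac{z_i^2}{(1-z_i)^2}.$$
After the substitution $v=1-e^{-w}$, the first limit is $\int_0^y\frac w{e^w-1}\,dw=y-\Psi(y)$ and the second is $y$. The third is finite. This proves the three displayed claims.

Finally, for $y>0$,
$$\Psi(-y)-\Psi(y)=\int_0^y\big(w\coth(w/2)-2\big)\,dw\ge0 .\qquad∎$$
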